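# Noise-Induced Selection and Collapse of Equivalent Solutions in Observer-Based Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When an inverse reinforcement learning (IRL) problem has many equivalent solutions and the data are exact, the initial estimate decides which solution the regularized history stack observer finds. This paper asks what decides when the state estimates have small errors. The expert is linear quadratic, the history stack is renewed on a fixed schedule with uniformly informative stationary ergodic data, and the errors are Gauss–Markov of size $\sigma$.

The weights are shown to drift along the solution set, over order $\sigma^{-2}$ renewals, toward a point whose control penalty is independent of the initial estimate. This penalty is characterized, and it can be indefinite. If the error levels tend to zero, the initial penalty is forgotten exactly when they are not square summable. For decoupled experts with independent error channels, and a diagonal penalty normalized by its first entry, the selected penalty has rank one. The residual then vanishes with $\sigma$, but the learned feedback gain has errors with a nondegenerate mixed Cauchy limit. A leakage term restores the noise-free solution up to $O(\sigma)$.

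## 1 Introduction

The subject of this paper is the long-run behavior of a learner that estimates, online, the cost functional of an expert. The expert controls a known linear system optimally. The learner measures the input of the expert and has a slightly inaccurate estimate of the state. Since many cost functionals yield the same feedback gain [4, 5], exact data cannot choose among them. The question is whether the errors do, and if so, which cost they choose.

The history stack observer of [3] was extended to problems with multiple solutions by Town, Morrison, and Kamalapurkar [1]. Their regularized history stack observer (RHSO) drives an equivalence metric to zero. It recovers the gain of the expert if the estimation errors decay, the data are informative, and the estimated control penalty stays uniformly invertible. In [1], and in the quadcopter experiments of [2], the solution obtained is reported to depend on the initial weights. Noise is examined in [1] only by simulation.

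Results such as [6–9] address noisy data in inverse optimization and inverse optimal control, and the bias of residual minimization is well known. These results concern batch estimators, and they do not describe the motion of a recursive estimator among equivalent costs. Kaczmarz iterations with a noisy matrix are analyzed in [10], for one fixed perturbed system.

The closest ideas come from other fields. Noise in a regressor acts as a regularizer [11]. Noise also moves stochastic gradient descent slowly along a manifold of minimizers [12], and [13], building on [14], describes this motion for vanishing step sizes on bounded intervals of slow time. In econometrics, estimators of unidentified coefficients can have nondegenerate, heavy-tailed limits [15]. In contrast with [12, 13], the step size here is fixed, the errors may be correlated between steps, and the approximation is uniform over all time. In contrast with [15], the quantity that is estimated inconsistently, the feedback gain, is identifiable.

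The results assume a fixed renewal schedule, uniformly informative stationary ergodic states, and nondegenerate Gauss–Markov errors. Theorem 1 identifies the slow drift and its limit. For white errors, Corollary 1 gives a variational formula for the selected control penalty. Theorem 2 shows that square summability is the threshold for forgetting when the errors vanish.

The main consequence, Theorem 3, concerns the product structures that motivated the RHSO. Suppose that the error channels are independent and that the penalty is diagonal with its first entry fixed. Then the other entries collapse to order $\sigma$, and the long-run gain error does not vanish as $\sigma\to0$. Under a further condition on the data and the adaptation gain, the learned gain destabilizes the system with probability bounded away from zero. Fixing the trace instead removes this failure, so the choice of normalization matters at every noise level.

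## 2 Problem Formulation

The system is
$$\dot x=Ax+B(u+u_e),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,$$
where $u_e$ is a known excitation signal. The expert applies $u=-Kx$ with $K=R^{-1}B^\top S$. Here $S$ is the stabilizing solution of the algebraic Riccati equation (ARE) for the cost $\int_0^\infty(x^\top Qx+u^\top Ru)\,dt$, with $Q\succeq0$ and $R\succ0$. Let $A_K=A-BK$.

The learner knows $A$ and $B$. It also knows that $R\in\mathcal R$, where $\mathcal R$ is either the space $\mathbb S^m$ of symmetric matrices or the space of diagonal matrices. The scale is fixed by $\ell(R)=1$ for a linear functional $\ell$. In [1], $\ell(R)=R_{11}$.

During the interval $[k\tau,(k+1)\tau)$, the learner uses a history stack of $N$ pairs
$$\hat x_{k,i}=x_{k,i}+\sigma e_{k,i},\qquad u_{k,i}=-Kx_{k,i},\qquad i=1,\dots,N.$$
Write $X_k=[x_{k,1},\dots,x_{k,N}]$, $e_k=(e_{k,i})_i\in\mathbb R^{nN}$, and $v_{k,i}=Ke_{k,i}$. The following assumptions hold throughout.

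**Assumption 1.** The matrix $K$ has rank $m$. The sequence $X=(X_k)_{k\in\mathbb Z}$ is stationary and ergodic. It takes values in a compact set, at every point of which $\operatorname{Span}\{x_{k,i}x_{k,i}^\top\}_{i=1}^N=\mathbb S^n$.

**Assumption 2.** The sequence $(e_k)$ is independent of $X$. It is the stationary solution of $e_k=\Gamma e_{k-1}+\xi_k$, where $\Gamma$ has spectral radius less than one and the $\xi_k$ are i.i.d. centered Gaussian vectors with positive definite covariance.

The span condition is a uniform version of the one in [1], and it implies that $X_k$ has rank $n$. Assumption 2 covers white errors ($\Gamma=0$). It also covers the steady-state error of a stable Luenberger observer driven by white Gaussian sensor noise, sampled at fixed distinct offsets in each interval, provided the error dynamics are controllable from the noise. Since $(e_k)$ is mixing, the pair $(X_k,e_k)$ is ergodic.

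The objective is to describe the estimates for small $\sigma$, uniformly in $k$.

## 3 Equivalent Solutions and the Observer

This section restates the RHSO of [1] in a form that isolates the errors.

### 3.1 The Solution Space

Let $\mathcal W=\mathbb S^n\times\mathbb S^n\times\mathcal R$, with a fixed inner product, and write its elements as $w=(S_w,Q_w,R_w)$. The inverse Bellman error and the control residual error of [1] form the vector
$$\begin{bmatrix}2\hat x^\top S_w(A\hat x+Bu)+\hat x^\top Q_w\hat x+u^\top R_wu\\ 2(R_wu+B^\top S_w\hat x)\end{bmatrix}.$$
Define
$$G_w=B^\top S_w-R_wK,\qquad M_w=A_K^\top S_w+S_wA_K+Q_w+K^\top R_wK.$$
Substitution of $u=-K\hat x+\sigma v$ turns this vector into
$$\begin{bmatrix}\hat x^\top M_w\hat x+2\sigma v^\top G_w\hat x+\sigma^2v^\top R_wv\\ 2G_w\hat x+2\sigma R_wv\end{bmatrix}.\tag{1}$$
Let $J_kw$ stack (1) over the $N$ pairs, so that $-J_kw$ is the equivalence metric of [1]. Let $D_k$ be the value of $J_k$ at $\sigma=0$. By Assumption 1,
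$$\operatorname{Null}D_k=\mathcal L:=\{w:G_w=0,\ M_w=0\}.$$
If $R_w$ is invertible, then $w\in\mathcal L$ means that $w$ satisfies the ARE and $R_w^{-1}B^\top S_w=K$. Such a $w$ is an *equivalent solution* in the sense of [1]. Definiteness is not enforced.

The matrix $B$ has rank $m$. Whenever $GB$ is symmetric, the equation $B^\top S'=G$ therefore has the symmetric solution
$$S'=(B^+)^\top G+G^\top B^+-(B^+)^\top GBB^+.\tag{2}$$
Since $Q_w$ is free, the classical description [4]
$$\{R_a:a\in\mathcal L\}=\{R'\in\mathcal R:R'KB\text{ is symmetric}\}\tag{3}$$
follows.

The subspace $\mathcal N=\{a\in\mathcal L:R_a=0\}$ is annihilated by $J_k$ for every $\sigma$. Decompose $\mathcal W_0=\{w:\ell(R_w)=0\}$ orthogonally as
$$\mathcal W_0=\mathcal N\oplus\mathcal Y\oplus\mathcal Z,\qquad \mathcal N\oplus\mathcal Y=\mathcal L\cap\mathcal W_0,$$
and put $\mathcal V=\mathcal Y\oplus\mathcal Z$. The true cost lies in $\mathcal L\setminus\mathcal W_0$, so $\mathcal W$ is the direct sum of $\mathcal L$ and $\mathcal Z$.

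The space $\mathcal Y$ represents the nonuniqueness of the control penalty. By (3), $\dim\mathcal Y\ge m-1$ when $\mathcal R=\mathbb S^m$. The orthogonal projections onto $\mathcal W_0,\mathcal Y,\mathcal Z$ are denoted by $\Pi,P_{\mathcal Y},P_{\mathcal Z}$.

### 3.2 The Regularized History Stack Observer

With $\hat\Sigma_k=J_k\Pi$, the RHSO is
$$\dot w=-g(\hat\Sigma_k^\top\hat\Sigma_k)\hat\Sigma_k^\top J_kw.$$
Two choices of $g$ are allowed. The first is $g(\lambda)=(\lambda+\epsilon)^{-1}$ with $\epsilon>0$, which is used in [1, 2]. The second is $g=1$, which covers every constant positive definite gain after a change of inner product. Scaling the gain has the same effect as scaling $\tau$.

The residual obeys $\frac{d}{dt}J_kw=-\Lambda g(\Lambda)J_kw$ with $\Lambda=J_k\Pi J_k^\top$. Hence $w_k=w(k\tau)$ satisfies
$$w_{k+1}=F_kw_k,\qquad F_k=I-\Pi J_k^\top\psi(J_k\Pi J_k^\top)J_k,\tag{4}$$
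where
$$\psi(\lambda)=g(\lambda)\int_0^\tau e^{-t\lambda g(\lambda)}dt.$$
For $\lambda>0$, one has $0<\psi(\lambda)<\psi(0)$ and $\lambda\psi(\lambda)<1$. The range of $F_k-I$ lies in $\mathcal V$, and on $\mathcal V$ the map $F_k$ is symmetric with spectrum in $(0,1]$. Let $F_{k,j}$ be the restriction of $F_{k-1}\cdots F_j$ to $\mathcal V$.

Let $F_k^0$ be the value of $F_k$ at $\sigma=0$. It is the identity on $\mathcal L$. By compactness, its restriction $T_k$ to $\mathcal Z$ has norm at most some $\theta<1$.

The initial estimate $w_0$ is deterministic, with $\ell(R_{w_0})=1$. Write $w_0=a_0+z_0$ with $a_0\in\mathcal L$ and $z_0\in\mathcal Z$. With exact data, $w_k\to a_0$. The learned penalty and gain are $\hat R_k=R_{w_k}$ and $\hat K_k=\hat R_k^{-1}B^\top S_{w_k}$.

## 4 Selection of a Solution by Small Errors

A random quantity is called $O(\sigma^j)$ if, for each $p<\infty$, its $L^p$ norm is at most a constant times $\sigma^j$, uniformly in $k$. A sequence is called *stationary* if it is a fixed function of the shifts of $(X,e)$, does not depend on $\sigma$, and has all moments. The letters $c$ and $\bar c$ denote positive constants independent of $k$ and of small $\sigma$. The $\sigma$-field $\mathcal F_k$ is generated by all of $X$ and by $(e_j)_{j\le k}$.

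For $a\in\mathcal L$, (1) gives $J_ka=\sigma E_ka+O(\sigma^2)$, where $E_ka$ stacks the vectors $(0,\,2R_av_{k,i})$. Put $\Psi_k=\psi(D_k\Pi D_k^\top)$. Let $Z_k:\mathcal L\to\mathcal Z$ be the stationary solution of
$$Z_{k+1}=T_kZ_k-\Pi D_k^\top\Psi_kE_k.$$
It exists because $\|T_k\|\le\theta$, and it is linear in $(e_j)_{j<k}$. With $U_k=E_k+D_kZ_k$, the recursion reads
$$Z_{k+1}=Z_k-\Pi D_k^\top\Psi_kU_k.\tag{5}$$

**Definition 1.** The *selection form* $h$ on $\mathcal L\times\mathcal L$ and the *drift* $H:\mathcal L\to\mathcal Y$ are defined by
$$h(b,a)=\mathbb E\langle E_0b,\Psi_0U_0a\rangle,\qquad \langle y,Ha\rangle=h(y,a)\quad(y\in\mathcal Y).$$

Three lemmas prepare the selection theorem. The first identifies $H$ as the mean second-order effect of the errors.

**Lemma 1.** *There are stationary maps $\Theta_k,\Theta_k':\mathcal L\to\mathcal V$, respectively even and odd in $e$, such that on $\mathcal L$,*
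$$F_k(I+\sigma Z_k)=I+\sigma Z_{k+1}+\sigma^2\Theta_k+\sigma^3\Theta'_k+O(\sigma^4),\tag{6}$$
$$\langle y,\Theta_ka\rangle=-\langle E_ky,\Psi_kU_ka\rangle\qquad(y\in\mathcal Y).\tag{7}$$
*In particular, $\mathbb EP_{\mathcal Y}\Theta_k=-H$. Moreover, $H\mathcal N=\{0\}$, and $h(a,a)>0$ whenever $R_a\ne0$.*

*Proof.* By Duhamel's formula and the resolvent identity, $\Lambda\mapsto\psi(\Lambda)$ has bounded derivatives of every order on the positive semidefinite cone. The map $J_k$ is polynomial in $\sigma e_k$ with bounded coefficients. Hence
$$F_k=\sum_{j=0}^3\sigma^jF_k^j+O(\sigma^4),$$
where $F_k^j$ is homogeneous of degree $j$ in $e_k$ and has range in $\mathcal V$ for $j\geq1$. On $\mathcal L$, $F_k^1=-\Pi D_k^\top\Psi_kE_k$. This gives (6) with $\Theta_k=F_k^2+F_k^1Z_k$ and $\Theta_k'=F_k^3+F_k^2Z_k$.

For $y\in\mathcal Y$,
$$\langle y,(F_k-I)(a+\sigma Z_ka)\rangle=-\langle J_ky,\psi(J_k\Pi J_k^\top)J_k(a+\sigma Z_ka)\rangle.$$
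Comparison of the coefficients of $\sigma^2$ gives (7). Since $E_k$ and $Z_k$ vanish on $\mathcal N$, so does $H$.

Put $\chi=U_0a$ and $\Lambda=D_0\Pi D_0^\top$. Stationarity gives $\mathbb E|Z_1a|^2=\mathbb E|Z_0a|^2$, so (5) yields
$$2\,\mathbb E\langle D_0Z_0a,\Psi_0\chi\rangle=\mathbb E\langle\chi,\Psi_0\Lambda\Psi_0\chi\rangle.$$
Therefore
$$h(a,a)=\mathbb E\langle\chi,(\Psi_0-\tfrac12\Psi_0\Lambda\Psi_0)\chi\rangle\ge\tfrac12\mathbb E\langle\chi,\Psi_0\chi\rangle.$$
If $R_a\neq0$, then $\chi$ has nonzero covariance given $\mathcal F_{-1}$, because $K$ is surjective and $\xi_0$ is nondegenerate. The right side is thus positive. ∎

The second lemma shows that the errors excite the directions that exact data leave unexcited.

**Lemma 2.** *For every $L>0$ there is $c_L>0$ such that, for all sufficiently small $\sigma$ and all $d\in\mathcal V$,*
$$\mathbb E\big[|F_kd|^2\mid\mathcal F_{k-1}\big]\le\big(1-c_L\sigma^2\mathbf 1_{\{|e_{k-1}|\le L\}}\big)|d|^2.\tag{8}$$
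*Furthermore, if $d_{k+1}=F_kd_k+f_k$ with arbitrary random $d_0,f_k\in\mathcal V$, then*
$$\mathbb E|d_k|\le\bar c\,e^{-c\sigma^2k}\|d_0\|_{L^2}+\bar c\,\sigma^{-2}\sup_j\|f_j\|_{L^2}.\tag{9}$$

*Proof.* Condition on $\mathcal F_{k-1}$ and suppose that $|e_{k-1}|\le L$. On the event $\{|\xi_k|\le1\}$ the map $J_k$ is bounded, so
$$|F_kd|^2\le\langle d,F_kd\rangle\le|d|^2-c|J_kd|^2.$$
Write $d=y+z$ with $y\in\mathcal Y$ and $z\in\mathcal Z$. Write $E_k=E'+E''$, where $E'$ and $E''$ are the contributions of $\Gamma e_{k-1}$ and $\xi_k$. On the same event, $J_kd$ differs from $D_kz+\sigma E'y+\sigma E''y$ by at most $\bar c\sigma(|z|+\sigma|y|)$.

The map $y\mapsto R_y$ is injective on $\mathcal Y$, and $\xi_k$ is symmetric and nondegenerate on the unit ball. The conditional mean square of $D_kz+\sigma E'y+\sigma E''y$ is therefore at least
$$|D_kz+\sigma E'y|^2+c\sigma^2|y|^2.$$
Since $|z|\le\bar c|D_kz|$ and $E'$ is bounded, this is at least $c(|z|^2+\sigma^2|y|^2)$. For small $\sigma$ it dominates the remainder. As $|F_kd|\le|d|$ always holds, (8) follows.

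Let $n_{k,j}$ count the indices $l\in[j,k)$ with $|e_{l-1}|\le L$. By (8), $|F_{k,j}d|^2(1-c_L\sigma^2)^{-n_{k,j}}$ is a supermartingale in $k$. Thus, for $|d|=1$,
$$\mathbb E|F_{k,j}d|^2\le(1-c_L\sigma^2)^{(k-j)/2}+\mathbb P\big(n_{k,j}<(k-j)/2\big).$$
The spectral density of $(e_k)$ is bounded, so the covariance of every finite block has norm at most some $\lambda_0$. Hence
$$\mathbb E\exp\Big(\frac1{4\lambda_0}\sum_{l=j}^{k-1}|e_{l-1}|^2\Big)\le2^{nN(k-j)/2}.$$
If $n_{k,j}<(k-j)/2$, then the sum exceeds $L^2(k-j)/2$. For a large fixed $L$, Markov's inequality bounds the probability of this event by $e^{-(k-j)}$. It follows that $\|F_{k,j}\|_{L^2}\le\bar ce^{-c\sigma^2(k-j)}$. Variation of constants and the Cauchy–Schwarz inequality give (9). ∎

The third lemma improves (9) when the forcing has zero mean along $\mathcal Y$. Its proof uses the corrector device of stochastic approximation [16].

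**Lemma 3.** *Let $f_k\in\mathcal V$ be stationary with $\mathbb EP_{\mathcal Y}f_k=0$. Let $\alpha_k$ be random scalars with $\alpha_k=O(1)$ and $\alpha_{k+1}-\alpha_k=O(\sigma)$. If $d_0=0$ and $d_{k+1}=F_kd_k+\alpha_kf_k$, then $\sup_k\mathbb E|d_k|=o(\sigma^{-2})$ as $\sigma\to0$.*

*Proof.* Fix $\eta>0$. By the ergodic theorem, there is an integer $L$ such that $f'_k=L^{-1}\sum_{i=0}^{L-1}P_{\mathcal Y}f_{k+i}$ has $L^4$ norm at most $\eta$. Let $s'_k$ be the stationary solution of $s'_{k+1}=T_ks'_k+P_{\mathcal Z}f_k$, and put
$$s_k=s'_k-\frac1L\sum_{i=0}^{L-1}\sum_{l=0}^{i-1}P_{\mathcal Y}f_{k+l}.$$
Then $f_k=s_{k+1}-F^0_ks_k+f'_k$. The sequence $d_k-\alpha_ks_k$ therefore satisfies the recursion of Lemma 2 with forcing
$$\alpha_kf'_k+\alpha_k(F_k-F_k^0)s_k+(\alpha_k-\alpha_{k+1})s_{k+1}.$$
The first term has $L^2$ norm at most $\bar c\eta$, with $\bar c$ independent of $\eta$. The others are $O(\sigma)$ for fixed $\eta$. By (9), $\limsup_{\sigma\to0}\sigma^2\sup_k\mathbb E|d_k|\le\bar c\eta$. ∎

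**Theorem 1.** *Under Assumptions 1 and 2, there is a unique $w^\star\in a_0+\mathcal Y$ with $Hw^\star=0$. The matrix $R^\star=R_{w^\star}$ does not depend on $w_0$. With*
$$\bar a_k=w^\star+(I-\sigma^2H)^k(a_0-w^\star),$$
*the estimates satisfy, uniformly in $k\ge0$,*
$$\mathbb E|w_k-\bar a_k|\le\theta^k|z_0|+o(1)\qquad(\sigma\to0).$$
*In particular, $w_k\to w^\star$ in $L^1$ as $\sigma\to0$ and $\sigma^2k\to\infty$. If $R^\star$ is invertible, then $\hat K_k\to K$ in probability in the same limit.*

*Proof.* By Lemma 1, the restriction of $H$ to $\mathcal Y$ has a positive definite symmetric part. This gives existence and uniqueness of $w^\star$, and also $\|I-\sigma^2H\|\le1-c\sigma^2$ on $\mathcal Y$.

The points $w^\star$ for two initial estimates differ by an element of $\mathcal N\oplus\mathcal Y$ that is annihilated by $H$. That element lies in $\mathcal N$, so $R^\star$ is the same for both.

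By linearity, $z_0$ and $a_0$ can be propagated separately. For $z\in\mathcal Z$, the identity
$$F_{k,j}z=T_{k-1}\cdots T_jz+\sum_{l=j}^{k-1}F_{k,l+1}(F_l-F_l^0)T_{l-1}\cdots T_jz$$
gives
$$\mathbb E|F_{k,j}z|\le(\theta^{k-j}+\bar c\sigma)|z|.\tag{10}$$
Next, let $d_k=F_{k-1}\cdots F_0a_0-(I+\sigma Z_k)\bar a_k\in\mathcal V$. Then $d_0=O(\sigma)$, and (6) gives
$$d_{k+1}=F_kd_k+\sigma^2(\Theta_k+H)\bar a_k+O(\sigma^3).$$
Expand $\bar a_k$ in a basis of $\mathcal L$. Lemma 3 applies to each term of $(\Theta_k+H)\bar a_k$, and (9) applies to $d_0$ and the remainder. Hence $\sup_k\mathbb E|d_k|\to0$. ∎

For white errors, the selected penalty solves a least-squares problem. Let $\Phi\succ0$ be the sum of the $N$ diagonal $m\times m$ blocks of $\mathbb E\Psi_0$ that correspond to the control residuals. It does not depend on the law of the errors.

**Corollary 1.** *Suppose that the $e_{k,i}$ are i.i.d., and let $V$ be the covariance of $Ke_{k,i}$. Then*
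$$R^\star=\arg\min\{\operatorname{tr}(R'\Phi R'V):R'\in\mathcal R,\ R'KB\text{ symmetric},\ \ell(R')=1\}.\tag{11}$$
*Suppose also that $\mathcal R=\mathbb S^m$ and that $KB$ has distinct eigenvalues, with left eigenvectors $\nu_j$. Put $\beta_j=\ell(\nu_j\nu_j^\top)$. Then $R^\star\succ0$ for every $V\succ0$ if and only if all $\beta_j$ are positive and $KB\Phi$ is symmetric. If all $\beta_j$ are positive and $KB\Phi$ is not symmetric, then $R^\star$ is indefinite for a nonempty open set of $V$.*

*Proof.* The vector $e_0$ is centered and independent of $(X,Z_0)$. Hence
$$h(b,a)=\mathbb E\langle E_0b,\Psi_0E_0a\rangle=4\operatorname{tr}(R_b\Phi R_aV).$$
By (3), $Hw^\star=0$ is the optimality condition of the strictly convex problem (11).

The eigenvalues of $KB=R^{-1}B^\top SB$ are real. When they are distinct, the matrices in (3) are the sums $\sum_jr_j\nu_j\nu_j^\top$. Put $\tilde V_{ij}=\nu_i^\top V\nu_j$ and $\tilde\Phi_{ij}=\nu_i^\top\Phi\nu_j$. The minimizing vector $r$ is a positive multiple of $(\tilde V\circ\tilde\Phi)^{-1}\beta$, where $\circ$ is the entrywise product. Also, $KB\Phi$ is symmetric exactly when $\tilde\Phi$ is diagonal. This proves sufficiency.

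The choice $\tilde V=I$ shows that positivity of the $\beta_j$ is necessary. Suppose that they are positive and, say, $\tilde\Phi_{12}\ne0$. Let $\tilde V$ be the identity except for $\tilde V_{22}=t^2$ and $\tilde V_{12}=\tilde V_{21}=\frac t2\operatorname{sign}\tilde\Phi_{12}$. Then $r_2$ has the sign of $\tilde\Phi_{11}\beta_2-\frac t2|\tilde\Phi_{12}|\beta_1$, which is negative for large $t$. Since $\sum_j\beta_jr_j=1$, another $r_j$ is positive. These signs persist for nearby $V$. ∎

The next theorem determines how fast the errors must decay for the initial estimate to keep its influence.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let the $k$th stack have a deterministic error level $\sigma_k$, with $\sigma_k\to0$. The following statements hold almost surely.*

1. *If $\sum\sigma_k^2<\infty$, then $w_k$ converges to a point of $\mathcal L$ for every $w_0$. Every $a\in\mathcal L$ with $\ell(R_a)=1$ is the limit for some $w_0$.*
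2. *If $\sum\sigma_k^2=\infty$, then any two runs on the same data satisfy $\hat R_k-\hat R'_k\to0$.*

*Proof.* For the first statement, let $\varepsilon_k$ be the larger of $\|F_k-F_k^0\|$ and $\|P_{\mathcal Y}(F_k-I)|_{\mathcal L}\|^{1/2}$. Since $F_k^1\mathcal L\subset\mathcal Z$, one has $\mathbb E\varepsilon_k^2\le\bar c\sigma_k^2$. Thus $\sum\varepsilon_k^2<\infty$ almost surely.

Write $w_k=a_k+z_k$ with $a_k\in\mathcal L$ and $z_k\in\mathcal Z$. Then
$$|z_{k+1}|\le(\theta+\varepsilon_k)|z_k|+\varepsilon_k|a_k|,\qquad|a_{k+1}-a_k|\le\varepsilon_k|z_k|+\varepsilon_k^2|a_k|.$$
Choose $j$ so that $\eta^2=\sum_{l\ge j}\varepsilon_l^2$ is small, and put $\alpha=\max_{j\le l\le k}|a_l|$. By the first inequality and Young's convolution inequality, the $\ell^2$ norm of $(z_l)_{j\le l\le k}$ is at most $\bar c(|z_j|+\eta\alpha)$. The second inequality then gives
$$\sum_{l=j}^{k}|a_{l+1}-a_l|\le\bar c(\eta|z_j|+\eta^2\alpha).$$
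For small $\eta$, it follows that $\alpha\le2|a_j|+|z_j|$ for all $k$. Hence $z_k\to0$ and $a_k$ has a limit $a_\infty$.

If $z_j=0$, then $|a_\infty-a_j|\le|a_j|/2$. The linear map $w_j\mapsto a_\infty$ is therefore onto $\mathcal L$. Each $F_k$ is invertible and preserves $\ell(R_w)$, which proves the first statement.

For the second statement, two runs differ by a constant element of $\mathcal N$ plus $F_{k,0}d$, with $d\in\mathcal V$. The norms $|F_{k,0}d|$ decrease to a limit $\delta\le|d|$. Summation of (8) gives, for every $L$,
$$\sum_k\sigma_k^2\,\mathbb E\big[\delta^2\mathbf 1_{\{|e_{k-1}|\le L\}}\big]<\infty.$$
Each expectation is at least $\mathbb E\delta^2-|d|^2\,\mathbb P(|e_0|>L)$, so this number is not positive. Letting $L\to\infty$ gives $\delta=0$ almost surely. It remains to apply this to a basis of $\mathcal V$. ∎

**Remark 1.** The first statement does not use the range condition $\Sigma_u\in\operatorname{Range}(\hat\Sigma)$ of [1], which requires the equations of each noisy stack to be exactly solvable.

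## 5 Collapse in IRL Problems with a Product Structure

Suppose that the system and the cost split into $m$ independent single-input problems. Then $KB$ is diagonal. If the subsystems also have independent estimation errors, then the *channels*
$$v^{(j)}=\big((v_{k,i})_j\big)_{k,i},\qquad j=1,\dots,m,$$
are independent processes. Only these two consequences are used below. Let $b_j$ be the $j$th column of $B$, and let $r_j(w)=(R_w)_{jj}$.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $m\ge2$. Suppose that $\mathcal R$ is the space of diagonal matrices, $KB$ is diagonal, the channels are independent, and $\ell(R')=R'_{11}$. Then*
$$R^\star=\operatorname{diag}(1,0,\dots,0).$$
*As $\sigma\to0$ and $\sigma^2k/\log(1/\sigma)\to\infty$, the following statements hold for every $w_0$, including the true cost.*

1. *The residual $J_kw_k$ is of order at most $\sigma$ in probability. For each $j\ge2$, $\mathbb P((\hat R_k)_{jj}<0)\to\frac12$.*
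2. *The matrix $\hat R_k$ is invertible with probability tending to one. For each $j\ge2$, the entry $(\hat K_kB)_{j1}$ converges in distribution to a mixture of Cauchy laws with positive scales, although $(KB)_{j1}=0$.*
3. *Suppose that, with positive probability, $b_1^\top(X_0X_0^\top)^{-1}b_j\ne0$ for some $j\ge2$. Then, with the law of the data held fixed and $\tau$ sufficiently large,*
$$\liminf\ \mathbb P(A-B\hat K_k\text{ is not Hurwitz})>0.$$

*Proof.* **Step 1: the selected penalty.** By (3), $R_a$ ranges over all diagonal matrices. Both $E_ka$ and $U_ka$ are sums over $j$ of $r_j(a)$ times a vector that, given $X$, is linear in channel $j$. Independence and Lemma 1 give
$$h(b,a)=\sum_jh_jr_j(b)r_j(a),\qquad h_j>0.\tag{12}$$
On $\mathcal Y$, $r_1=0$ and $r_2,\dots,r_m$ are coordinates. So $Hw^\star=0$ means that $r_j(w^\star)=0$ for $j\ge2$.

It follows that $Z_kw^\star$ and $U_kw^\star$ are measurable with respect to the $\sigma$-field $\mathcal G$ generated by $X$ and channel 1. Put $f_k=P_{\mathcal Y}\Theta_kw^\star$. By (7),
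$$\langle y,f_k\rangle=-\sum_{j\ge2}r_j(y)\langle q_k^{(j)},v_k^{(j)}\rangle.\tag{13}$$
Here $q_k^{(j)}\in\mathbb R^N$ is twice the part of $\Psi_kU_kw^\star$ in the *rows of channel $j$*, meaning the $j$th entries of the $N$ control residuals.

**Step 2: the errors of channel 1 reach every other channel.** Fix $j\ge2$ and put $\Sigma=D_0\Pi$. Let $\phi\in\mathcal W_0$ represent the nonzero functional $w\mapsto b_1^\top S_wb_j$ on $\mathcal W_0$. Since $R_wKB$ is diagonal,
$$(G_wB)_{1j}=b_1^\top S_wb_j=(G_wB)_{j1}.$$
The columns of $X_0$ span $\mathbb R^n$. Hence there are vectors $\pi$ and $\pi'$, supported in the rows of channels 1 and $j$ respectively, such that $\Sigma^\top\pi=\Sigma^\top\pi'=\phi$. In particular, $\phi\in\mathcal Z$.

Let $\psi_1(\lambda)=(\psi(0)-\psi(\lambda))/\lambda$, which is positive for $\lambda>0$. Then $\Psi_0=\psi(0)I-\Sigma\psi_1(\Sigma^\top\Sigma)\Sigma^\top$. Since $\pi\perp\pi'$,
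$$\langle\pi',\Psi_0\pi\rangle=-\langle\phi,\psi_1(\Sigma^\top\Sigma)\phi\rangle<0.$$
Also,
$$\langle\phi,\Sigma^\top\Psi_0\pi\rangle=\langle\phi,\psi(\Sigma^\top\Sigma)\phi\rangle>0.$$
Given $\mathcal F_{-1}$, the vector $U_0w^\star$ is a constant plus a nondegenerate Gaussian vector in the rows of channel 1. The first inequality thus shows that $q_0^{(j)}\ne0$ almost surely. The second, with (5) and stationarity, shows that $\langle\phi,Z_0w^\star\rangle$ has positive variance given $X$.

**Step 3: the fluctuation along $\mathcal Y$.** Define $\rho_0=0$ and
$$\rho_{k+1}=A_\sigma\rho_k+\sigma f_k,\qquad A_\sigma=(I-\sigma^2H)|_{\mathcal Y}.$$
By (13), $\rho_k$ is centered Gaussian given $\mathcal G$. Its conditional covariance is
$$\Xi_k=\sigma^2\sum_{0\le l,l'<k}A_\sigma^{k-1-l}\,\Omega_{l,l'}\,(A_\sigma^\top)^{k-1-l'},\qquad\Omega_{l,l'}=\mathbb E[f_lf_{l'}^\top\mid\mathcal G].$$
Every $L^p$ norm of $\Omega_{l,l+s}$ decays geometrically in $|s|$. Hence $\Xi_k=O(1)$, $\rho_k=O(1)$, and $\rho_{k+1}-\rho_k=O(\sigma)$.

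For fixed $s$, the sequence $\Omega_{l,l+s}$ is stationary and ergodic in $l$. Its weights in $\Xi_k$ are bounded by $\bar c\sigma^2e^{-c\sigma^2(k-l)}$, and their increments by $\bar c\sigma^4e^{-c\sigma^2(k-l)}$. By summation by parts and the mean ergodic theorem, replacing $\Omega_{l,l+s}$ by its mean costs $o(1)$ in $L^1$. Summation over $s$ then gives the $L^1$ limit
$$\Xi_k\to\Xi=\int_0^\infty e^{-tH}\Omega\,e^{-tH^\top}dt,\qquad\Omega=\sum_{s\in\mathbb Z}\mathbb Ef_0f_s^\top,$$
where $H$ is restricted to $\mathcal Y$.

The spectral density of each channel is bounded below by a positive multiple of the identity. Therefore
$$\langle y,\Omega y\rangle=\lim_{L\to\infty}\frac1L\mathbb E\Big\langle y,\sum_{l=0}^{L-1}f_l\Big\rangle^2\ge c\sum_{j\ge2}r_j(y)^2\,\mathbb E|q_0^{(j)}|^2.$$
By Step 2, $\Omega\succ0$, and so $\Xi\succ0$.

The vector $Z_kw^\star$ is stationary and $\mathcal G$-measurable. Conditioning the characteristic function on $\mathcal G$ now gives
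$$Z_kw^\star+\rho_k\ \Rightarrow\ \zeta:=Z_0w^\star+\gamma,\tag{14}$$
where $\gamma\in\mathcal Y$ is centered Gaussian with covariance $\Xi$ and is independent of $(X,e)$.

**Step 4: comparison with the observer.** Let $s_k$ be the stationary solution of $s_{k+1}=T_ks_k+P_{\mathcal Z}\Theta_kw^\star$, and put
$$\tilde w_k=(I+\sigma Z_k)(w^\star+\sigma\rho_k)+\sigma^2s_k.$$
By (6), the terms of order at most $\sigma^2$ in $F_k\tilde w_k-\tilde w_{k+1}$ cancel, leaving
$$F_k\tilde w_k-\tilde w_{k+1}=\sigma^3\big[(\Theta_k+H)\rho_k+\omega_k\big]+O(\sigma^4),$$
where $\omega_k=\Theta'_kw^\star+F_k^1s_k-Z_{k+1}f_k$. The sequence $\omega_k\in\mathcal V$ is stationary and odd in $e$, so its mean is zero.

Lemma 3 applies to both terms in the bracket, and (9) applies to the remainder and to $w_0-\tilde w_0\in\mathcal V$. Thus
$$\mathbb E|w_k-\tilde w_k|\le\bar ce^{-c\sigma^2k}+o(\sigma)=o(\sigma).$$
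With (14), this proves
$$\sigma^{-1}(w_k-w^\star)\Rightarrow\zeta.\tag{15}$$

**Step 5: the penalty and the gain.** The residual bound follows from (15) and $J_kw^\star=O(\sigma)$.

Given $X$, the pair $(\langle\phi,\zeta\rangle,r_j(\zeta))$ is centered Gaussian. Its first entry is $\langle\phi,Z_0w^\star\rangle$, which is nondegenerate by Step 2. Its second entry contains the independent nondegenerate term $r_j(\gamma)$. The pair therefore has a nonsingular covariance. Since $(\hat R_k)_{jj}/\sigma\Rightarrow r_j(\zeta)$, the claims about signs and invertibility follow.

Now $\hat K_k-K=\hat R_k^{-1}G_{w_k}$ and $G_{w^\star}=0$. Hence
$$(\hat K_kB)_{j1}\Rightarrow\langle\phi,\zeta\rangle/r_j(\zeta).$$
The ratio of a centered nonsingular Gaussian pair has a Cauchy law with positive scale. This proves the second statement.

**Step 6: instability.** The first row of $\hat K_k-K$ tends to zero in probability, so
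$$\operatorname{tr}(A-B\hat K_k)\Rightarrow\operatorname{tr}A_K-\sum_{j\ge2}\frac{(G_\zeta B)_{jj}}{r_j(\zeta)}.$$
The numerators depend only on $Z_0w^\star$. Given $Z_0w^\star$, the denominators have an everywhere positive joint density. If some numerator is nonzero with positive probability, then the limit is positive with positive probability, and the third statement follows by the portmanteau theorem.

Put $\kappa(w)=\sum_{j\ge2}(G_wB)_{jj}$. As in Step 2, it suffices to find, with positive probability, a vector $\pi$ supported in the rows of channel 1 such that $\kappa(\Sigma^\top\Psi_0\pi)\ne0$.

Choose $\eta\in\mathbb R^N$ with $X_0\eta=b_1$, and let $\pi$ have the entries $2\eta_i$ in those rows. As $\tau\to\infty$, $-\Sigma^\top\Psi_0\pi$ tends to $z=-\Sigma^+\pi$, which minimizes $|D_0z+\pi|$ over $\mathcal W_0$. By (2), on $\mathcal W_0$ the pair $(M_w,G_w)$ is constrained only by the symmetry of $M_w$ and of $G_wB$.

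Let $\iota$ be the first coordinate vector of $\mathbb R^m$. Then $G_z$ minimizes $\|GX_0+\iota\eta^\top\|_F$ subject to the symmetry of $GB$. The optimality condition is
$$(G_zX_0+\iota\eta^\top)X_0^\top=YB^\top$$
for a skew-symmetric $Y$. With $P=B^\top(X_0X_0^\top)^{-1}B\succ0$, this gives $G_zB=YP-\iota\iota^\top P$. Symmetry of $G_zB$ then reads
$$YP+PY=\iota\iota^\top P-P\iota\iota^\top.$$
On the event in the hypothesis, the right side is nonzero, so $Y\ne0$. Since $\operatorname{tr}(YP)=0$,
$$\kappa(z)=-\iota^\top YP\iota=-\tfrac12\langle Y,YP+PY\rangle<0.$$
By Fatou's lemma, $\kappa(\Sigma^\top\Psi_0\pi)\ne0$ with positive probability for all large $\tau$. ∎

**Remark 2.** Formula (12) holds for any normalization $\ell(R')=\sum_j\ell_jR'_{jj}$. It shows that $R^\star$ is a positive multiple of $\operatorname{diag}(\ell_j/h_j)$. In the setting of Theorem 3 with $\ell=\operatorname{tr}$, therefore, $R^\star\succ0$, and $\hat K_k\to K$ in probability by Theorem 1.

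The drift can also be suppressed without a product structure, by the leakage modification of robust adaptive control [17] applied at each renewal.

**Proposition 1.** *Under Assumptions 1 and 2, replace (4) by $w_{k+1}=(1-\mu)F_kw_k+\mu w_0$, with $0<\mu<1$. Then, for all $k$ and with $\bar c$ independent of $\mu$,*
$$\mathbb E|w_k-a_0|\le\theta^k|z_0|+\bar c(\mu+\sigma^2/\mu).$$
*If $\mu$ is proportional to $\sigma$ and $R_{a_0}$ is invertible, the long-run gain error is therefore of order at most $\sigma$ in probability.*

*Proof.* By (6), $d_k=w_k-(I+\sigma Z_k)a_0\in\mathcal V$ satisfies $d_0=z_0+O(\sigma)$ and
$$d_{k+1}=(1-\mu)F_kd_k+\mu z_0+O(\sigma^2)+\mu\,O(\sigma).$$
Since $\|F_{k,j}\|\le1$, the last two terms contribute at most $\bar c(\sigma^2/\mu+\sigma)$ to $\mathbb E|d_k|$. By (10), $d_0$ and the terms $\mu z_0$ contribute at most $\theta^k|z_0|+\bar c(\mu+\sigma)$. Finally, $2\sigma\le\mu+\sigma^2/\mu$. ∎

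## 6 Examples

### 6.1 An indefinite penalty from isotropic errors

Let $A=0$, $B=I$, $\mathcal R=\mathbb S^2$, $\ell(R')=R'_{11}$, and
$$K=\begin{bmatrix}0&-2\\1&3\end{bmatrix},\qquad R=\frac12\begin{bmatrix}2&3\\3&5\end{bmatrix},\qquad S=RK,\qquad Q=K^\top RK.$$
The matrices $Q$, $R$, and $S$ are positive definite and satisfy the ARE. Let the $e_{k,i}$ be i.i.d. standard normal, so that $V=KK^\top$.

The matrix $I-\Psi_0/\psi(0)$ has spectrum in $[0,1]$ and rank at most $\dim\mathcal Z$. Hence $\|\Phi/(N\psi(0))-I\|\le\dim\mathcal Z/N$. As $N\to\infty$, problem (11) becomes the minimization of
$$\|R'K\|_F^2=t^2+2(3t-2)^2+(7t-6)^2\qquad\text{over}\qquad R'=\begin{bmatrix}1&t\\t&3t-2\end{bmatrix}.$$
The minimizer is $t=27/34$, so
$$R^\star\to\frac1{34}\begin{bmatrix}34&27\\27&13\end{bmatrix},$$
which is indefinite. For every sufficiently large stack, the observer recovers $K$ in the limit of Theorem 1. Nevertheless, it drifts to an indefinite control penalty, even when initialized at the true cost.

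### 6.2 A product structure

In the three-state example of [1] with multiple solutions, the output matrix is $C=B^{-1}$, and direct multiplication gives
$$CAB=\operatorname{diag}(1,2,3),\qquad B^\top QB=\operatorname{diag}(4,1,3),\qquad R=\operatorname{diag}(1,4,7).$$
Thus $KB$ is diagonal, and channel $j$ is a multiple of $(Ce)_j$. If the three sensors have independent noise and the Luenberger gain is $B$ times a diagonal matrix, then the channels are independent.

Under Assumptions 1 and 2, with a diagonal penalty normalized by its first entry, Theorem 3 applies. The learned penalty approaches $\operatorname{diag}(1,0,0)$. The learned gain couples the subsystems by amounts that do not vanish with the noise.

### 6.3 Discussion

These results do not contradict [1], where the errors decay exponentially and $\hat R^{-1}$ is assumed bounded. By Theorem 1, a run much shorter than $\sigma^{-2}$ renewals also behaves as reported there. The selection appears only in longer runs, and a small equivalence metric gives no warning of it.

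The analysis covers the unprojected RHSO with sampling times that do not depend on the errors. It does not cover the condition-number rule for selecting data in [1], or the Kalman-gain variant. The projection suggested in [1] for diagonal penalties prevents the collapse by construction, given a known lower bound on their entries.

## 7 Conclusion

In this paper, the small-noise behavior of the RHSO is determined uniformly in time, for regularly renewed, uniformly informative stationary stacks with Gauss–Markov errors. Persistent errors select the control penalty independently of the initial estimate, and the selected penalty can be indefinite or singular.

For decoupled problems with independent error channels and a diagonal penalty, fixing one entry of the penalty makes the long-run gain estimate inconsistent as the noise vanishes. Trace normalization removes this failure, and leakage of order $\sigma$ keeps the estimate near the noise-free solution. Error-dependent data selection and Kalman gains remain open.
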